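# Partially finite convex programming: primal recovery without differentiability for generic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duality theorem of Borwein and Lewis recovers the solution of a partially finite convex program from a dual solution, provided that a conjugate function is differentiable there. We remove this proviso for generic data in a separable Banach space $Y$. Let $m$ of the $n$ constraint functionals be prescribed, and let the others and a linear term in the objective be generic. Among the right-hand sides with finite value that satisfy the quasi relative interior condition, consider those whose solution set has dimension at least $r\ge1$. There are none if $2r\ge m$. Otherwise their first $m$ coordinates form a set of $(m-2r)$-dimensional Hausdorff measure zero. This exponent is optimal for all $n\ge m>2r$. If the primal space is $Y^*$, the problem is weak* closed, and the domain of the conjugate has interior, then all the right-hand sides considered admit solutions, and an explicit formula recovers the solution set from any dual solution.

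*AMS Subject Classifications:* Primary 90C25; Secondary 90C31, 90C48, 52A41, 28A78.

*Key words:* Convex programming, duality, quasi relative interior, generic uniqueness, Sard's theorem, semi-infinite programming.

## Introduction

The treatment of partially finite programs in Borwein and Lewis (1992a, 1992b) rests on one theorem with two halves. The first half produces a dual solution, and the second converts it into a primal solution. This paper strengthens the second half.

Let $(X,Y)$ be a dual pair, with $X$ carrying the topology $\sigma(X,Y)$. Let $f:X\to\,]-\infty,\infty]$ be convex, let $C\subset\operatorname{dom}f$ be nonempty and convex, and put $h:=f+\delta(\cdot\,|\,C)$. Let $P\subset\mathbb R^n$ be a polyhedral cone with dual cone $P^+$. Given $a_0,\dots,a_n\in Y$, define $Ax:=(\langle x,a_j\rangle)_{j=1}^n$. We display the linear term $a_0$ separately in the dual pair of problems:

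$$
\begin{array}{lll}
\text{(CM)} & \inf & f(x)-\langle x,a_0\rangle\\
& \text{subject to} & Ax\in b+P,\quad x\in C,\\[4pt]
\text{(DCM)} & \max & b^{\mathrm T}\lambda-h^*(a_0+A^{\mathrm T}\lambda)\\
& \text{subject to} & \lambda\in P^+.
\end{array}
$$

Write $S(b)$ for the set of optimal solutions of (CM). Recall that $x\in C$ belongs to the quasi relative interior $\operatorname{qri}C$ when $\operatorname{cl}\operatorname{cone}(C-x)$ is a subspace. The constraint qualification is

(CQ) *some point of $\operatorname{qri}C$ is feasible for* (CM).

We call $b$ *qualified* if (CQ) holds and the value of (CM) is finite.

**Theorem** (Borwein and Lewis, 1992a, Corollary 4.8; 1992b, Introduction). *If $b$ is qualified, then* (DCM) *has the same value as* (CM) *and attains it. If in addition $h$ is closed, $\bar\lambda$ is dual optimal, and $h^*$ has a Gateaux derivative $\bar x\in X$ at $a_0+A^{\mathrm T}\bar\lambda$, then $S(b)=\{\bar x\}$.*

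The differentiability hypothesis is restrictive, and perturbing the data need not restore it. If $f=0$, $C$ is a cube and $P=\{0\}$, every derivative of $h^*$ is a vertex. The second half then covers only finitely many $b$, whatever $a_0$ and $A$ may be. We shall use instead the following function, which exists without any smoothness.

**Definition.** Let $\bar\lambda$ be dual optimal and $\bar y:=a_0+A^{\mathrm T}\bar\lambda$. The *reduced derivative* is

$$
D(z):=\inf\{(h^*)'(\bar y;\,z+A^{\mathrm T}\mu)-b^{\mathrm T}\mu \mid \mu\in P^++\mathbb R\bar\lambda\},\qquad z\in Y.
$$

When $Y$ is a separable Banach space, we call $N\subset Y^l$ *thin* if it is an $F_\sigma$ set of the first category and all its translates are null for the product measure $\gamma^l$, for every Gaussian measure $\gamma$ on $Y$ with full support. Hausdorff measure is denoted by $\mathcal H^s$; in particular $\mathcal H^0$ is counting measure.

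**Main Theorem.** *Let $Y$ be a separable Banach space and $X$ a subspace of $Y^*$ separating its points. Fix $f$, $C$, $P$, an integer $0\le m\le n$, and $a_1,\dots,a_m\in Y$. Let $\pi:\mathbb R^n\to\mathbb R^m$ be the projection onto the first $m$ coordinates. There is a thin set $N\subset Y^{n-m+1}$ such that the following hold whenever $(a_0,a_{m+1},\dots,a_n)\notin N$.*

(i) *For $r\ge1$, let $E_r$ be the set of qualified $b$ with $\dim S(b)\ge r$. If $2r\ge m$, then $E_r$ is empty. If $2r<m$, then*

$$
\mathcal H^{m-2r}(\pi E_r)=0,\qquad\text{and hence}\qquad \mathcal H^{n-2r}(E_r)=0 .
$$

(ii) *Suppose also that $X=Y^*$, $h$ is closed, and $\operatorname{dom}h^*$ has an interior point. Then, for every qualified $b$ and every dual solution, $S(b)$ is nonempty and weak\* compact, and*

$$
D(z)=\max_{x\in S(b)}\langle x,z\rangle\qquad(z\in Y).
$$

*In particular, for every qualified $b\notin E_1$, the reduced derivative is a continuous linear functional, and this functional is the unique optimal solution of* (CM).

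Both exponents in (i), and the threshold $2r\ge m$, are optimal (Theorem 4.1). The set $N$ does not depend on $b$.

The case $m=n$ perturbs only the objective. For $n\ge3$ it says that uniqueness can fail only on a set of right-hand sides of $\mathcal H^{n-2}$-measure zero, and that *every* qualified right-hand side has a solution set of dimension less than $n/2$. For $m\le2$, under the assumptions of (ii), the conclusion of Borwein and Lewis holds for all qualified $b$, with $D$ in place of the Gateaux derivative.

Later work on the duality theorem has largely concerned its first half, which we use unchanged; see Lewis (1994), Boţ and Csetnek (2012), and Cuong, Mordukhovich, Nam and Sandine (2021). Generic uniqueness for one fixed feasible set is classical. Recent forms appear in Drusvyatskiy and Lewis (2011) and Guo and McGoff (2026), and Drusvyatskiy, Ioffe and Lewis (2016) treat semi-algebraic problems with the objective and right-hand side both generic. Combined with Fubini's theorem, results of this type show only that $E_1$ is Lebesgue null.

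The closest infinite-dimensional results that are uniform in a parameter are those of Bernard and Contreras (2008) and Bernard (2010). In our setting, their method bounds by $n$ the dimension of the set of minimizers of the Lagrangian, for generic $a_0$ and all $\lambda$. This gives $\dim S(b)\le n$.

In finite dimensions the question concerns flat pieces of convex surfaces. Uniqueness for $m=0$ corresponds to theorems of Ewald, Larman and Rogers (1970) and Zalgaller (1972), and for $m=1$ to a theorem of Larman and Rogers (1971). Pavlica and Zajíček (2007) relate such problems to differences of convex functions, and also study balls parallel to a fixed subspace. The finite-dimensional core of the case $m=n=2$ is essentially the Morse–Sard theorem for differences of convex functions in the plane (Pavlica and Zajíček, 2006). We claim no novelty for these finite-dimensional special cases.

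Section 1 gives the elementary recovery result for individual data, which contains the second half of the Borwein–Lewis theorem. Section 2 proves a Sard-type theorem for finite families of convex functions, and is the main work. Section 3 deduces the Main Theorem. Section 4 proves optimality and returns to two models of Borwein and Lewis (1992b). Standard convex analysis is used as in Rockafellar (1970, 1974).

## 1. The reduced derivative

Here $(X,Y)$ is any dual pair. The calculation is of the kind familiar from marginal value formulas (see Rockafellar, 1974).

**Proposition 1.1.** *Let $h$ be closed, $b$ qualified, and $\bar\lambda$ dual optimal.*

(a) *$S(b)=\{x\in X\mid\langle x,z\rangle\le D(z)\text{ for all }z\in Y\}$. Thus $S(b)=\{\bar x\}$ whenever $D=\langle\bar x,\cdot\rangle$ with $\bar x\in X$. This is the case if $h^*$ has Gateaux derivative $\bar x\in X$ at $\bar y$.*

(b) *Suppose $Y$ is a Banach space, $X=Y^*$, and $a_0\in\operatorname{int}\operatorname{dom}h^*-A^{\mathrm T}P^+$. Then $S(b)$ is nonempty and weak\* compact, with support function $D$.*

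**Proof.** Let $\varphi$ be the conjugate of the closed proper convex function $h+\delta(\cdot\,|\,A^{-1}(b+P))$. Then $S(b)=\partial\varphi(a_0)$. Since (CQ) does not involve $a_0$, the first half of the duality theorem gives

$$
\varphi(y)=\inf_{\lambda\in P^+}\{h^*(y+A^{\mathrm T}\lambda)-b^{\mathrm T}\lambda\}\qquad(y\in Y).\tag{1.1}
$$

When $\varphi(y)=\infty$, this is just weak duality. Substituting $\lambda=\bar\lambda+t\mu$, we obtain

$$
\varphi'(a_0;z)=\inf\left\{\frac{h^*(\bar y+t(z+A^{\mathrm T}\mu))-h^*(\bar y)}{t}-b^{\mathrm T}\mu\ \middle|\ t>0,\ \bar\lambda+t\mu\in P^+\right\}.
$$

The vectors $\mu$ that occur are exactly those of $P^++\mathbb R\bar\lambda$, and each occurs with all small $t$. Difference quotients are monotone, so $\varphi'(a_0;\cdot)=D$. This gives the description of $S(b)$.

If $h^*$ has derivative $\bar x$ at $\bar y$, then $D(z)=\langle\bar x,z\rangle+\inf_\mu(A\bar x-b)^{\mathrm T}\mu$. The infimum vanishes because $D(0)=\varphi'(a_0;0)=0$.

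In (b), the lower semicontinuous convex function $h^*$ is continuous on the interior of its domain. By (1.1), $\varphi$ is bounded above near $a_0$, and so is continuous there. Hence $\partial\varphi(a_0)$ is nonempty and weak* compact, with support function $\varphi'(a_0;\cdot)$. □

## 2. Common subgradients of convex functions

In this section we write $\mathbb R^n=\mathbb R^m\times\mathbb R^k$ and $L:=\ker\pi$, and we identify $\mathbb R^m$ with $L^\perp$. We fix $r\ge1$ and put

$$
s:=\max\{m-2r,0\},\qquad V:=(L\times\mathbb R)^r .
$$

The closed Euclidean unit ball is $B$, and vol denotes Lebesgue measure.

**Definition 2.1.** A *system* is a family $u_0,\dots,u_r$ of proper convex functions on $\mathbb R^n$. A *contact* is a tuple $c=(\lambda,p_0,\dots,p_r)$ satisfying

$$
\lambda\in\partial u_i(p_i)\quad(0\le i\le r),\qquad \pi p_0=\dots=\pi p_r .
$$

Its *value*, *position* and *sum* are respectively

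$$
v(c):=\big(p_i-p_0,\ u_i(p_i)-u_0(p_0)\big)_{i=1}^r\in V,\qquad \omega(c):=(\pi p_0,\pi\lambda),\qquad q(c):=\sum_{i=0}^r p_i .
$$

A set $Z$ of contacts is *negligible* if $\mathcal H^s\{\omega(c)\mid c\in Z,\ v(c)=v\}=0$ for almost every $v\in V$.

**Theorem 2.2.** *The set of all contacts of any system is negligible.*

For $k=0$, the regularization in Lemma 2.4 reduces this to the Dubovitskiĭ–Sard theorem for $C^{1,1}$ maps (see Hajłasz, Korobkov and Kristensen, 2017). For $k>0$ the points $p_i$ differ, and the relevant sublevel sets may be arbitrarily eccentric.

We handle the eccentricity with projections of Macbeath regions. This covering method comes from Ewald, Larman and Rogers (1970); Fu, Pokorný and Rataj (2017) apply it to pairs of convex sets. For $m\ge2r$ it yields a finite bound, and the task is to improve that bound to zero. Treating density points separately follows the pattern of Bates (1993). Here we must combine it with an affine rescaling and an induction on $k$.

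### *Preliminary reductions*

The Hausdorff content $\mathcal H^s_\infty(\Gamma)$ is the infimum of $\sum(\operatorname{diam}O_j)^s$ over countable covers of $\Gamma$ by nonempty open sets. It has the same null sets as $\mathcal H^s$. For compact $\Gamma\subset V\times\mathbb R^{2m}$, with sections $\Gamma_v$, set

$$
I(\Gamma):=\int_V\mathcal H^s_\infty(\Gamma_v)\,dv .
$$

**Lemma 2.3.** *Let $\Gamma_l$ be compact subsets of a fixed bounded set in a Euclidean space. Suppose the compact set $\Gamma$ contains every limit of points chosen from a subsequence of the $\Gamma_l$. Then $\limsup\mathcal H^s_\infty(\Gamma_l)\le\mathcal H^s_\infty(\Gamma)$. In $V\times\mathbb R^{2m}$, the integrand defining $I$ is upper semicontinuous, and $\limsup I(\Gamma_l)\le I(\Gamma)$.*

**Proof.** Any open cover of $\Gamma$ covers $\Gamma_l$ for large $l$. The last two assertions follow by applying this to sections and using the reverse Fatou lemma. □

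Suppose that $u_i=w_i^*$, where each $w_i$ is finite and convex on $\mathbb R^n$. Contacts then satisfy $p_i\in\partial w_i(\lambda)$, and

$$
v(c)=\big(t_i,\ \lambda^{\mathrm T}t_i-w_i(\lambda)+w_0(\lambda)\big)_{i=1}^r,\qquad t_i:=p_i-p_0.\tag{2.1}
$$

The contacts with $|\lambda|\le R$ form a compact set, on which $v$ and $\omega$ are continuous. For a compact set $Z$ of contacts we write $I(Z)$ for $I((v,\omega)(Z))$. This quantity is monotone and finitely subadditive, and it vanishes exactly when $Z$ is negligible.

Such a system is *admissible* if each $w_i$ is differentiable in its first $m$ variables. In that case $\pi\partial w_i(\lambda)$ is a single point. It is *regular* if each $u_i$ is finite with $1$-Lipschitz gradient and $u_i-\frac14|\pi\cdot|^2$ is convex.

Whenever $w_i$ is finite and $u_i-\frac14|\pi\cdot|^2$ is convex, we have

$$
w_i(\lambda+\zeta)+w_i(\lambda-\zeta)-2w_i(\lambda)\le2|\zeta|^2\qquad(\zeta\in L^\perp).\tag{2.2}
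$$

To see this, take $p\in\partial w_i(\lambda)$. Then $u_i(p+d)\ge u_i(p)+\lambda^{\mathrm T}d+\frac14|\pi d|^2$ for all $d$, so $w_i(\lambda\pm\zeta)\le w_i(\lambda)\pm\zeta^{\mathrm T}p+|\zeta|^2$. Inequality (2.2) implies admissibility.

**Lemma 2.4.** *It suffices to prove Theorem 2.2 for regular systems.*

**Proof.** Given any system, it is enough to treat the contacts with all $|p_i|\le R$. We may assume there is one. Define the finite convex functions

$$
w_i:=\big(u_i+\delta(\cdot\,|\,RB)+\tfrac12|\pi\cdot|^2\big)^*+\tfrac12|\cdot|^2 .
$$

For such a contact, put $\lambda':=\lambda+\pi p_0$. Then $p_i+\lambda'\in\partial w_i(\lambda')$, and

$$
w_i^*(p_i+\lambda')=u_i(p_i)+\tfrac12|\pi p_0|^2+\tfrac12|\lambda'|^2 .
$$

We thus obtain a contact of $(w_i^*)$ with the same value. Its position is the image of the old one under the linear isomorphism $(x,\xi)\mapsto(2x+\xi,x+\xi)$.

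Strong convexity of $w_i$ makes $w_i^*$ finite with $1$-Lipschitz gradient. If $p+\lambda\in\partial w_i(\lambda)$ and $\tilde p+\tilde\lambda\in\partial w_i(\tilde\lambda)$, then

$$
(\lambda-\tilde\lambda)^{\mathrm T}(p+\lambda-\tilde p-\tilde\lambda)\ge|\pi(p-\tilde p)|^2+|\lambda-\tilde\lambda|^2\ge\tfrac12|\pi(p+\lambda-\tilde p-\tilde\lambda)|^2 .
$$

Hence $w_i^*-\frac14|\pi\cdot|^2$ has monotone gradient and is convex. □

### *Cells and rescaling*

Consider a regular system, and put $w:=\sum_iw_i$ and $U:=w^*$. Then

$$
U(q)=\min\Big\{\sum_iu_i(p_i)\ \Big|\ \sum_ip_i=q\Big\},
$$

and the minimum is attained exactly when the gradients $\nabla u_i(p_i)$ coincide. Their common value is $\nabla U(q)$. The function $U$ has $1$-Lipschitz gradient and grows superlinearly. For $\varepsilon>0$, define

$$
G(q):=\{d\in\mathbb R^n\mid U(q+d)+U(q-d)-2U(q)\le2\varepsilon\}.
$$

This set is compact, convex and symmetric. It is uniformly bounded for bounded $q$ and $\varepsilon\le1$.

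**Lemma 2.5.** *Put $\alpha_1:=\sqrt{8(r+1)}$.*

(a) *$\sqrt\varepsilon B\subset G(q)$, and $|\pi d|\le\alpha_1\sqrt\varepsilon$ for $d\in G(q)$.*

(b) *If $0<\theta\le\frac12$ and $q+\theta G(q)$ meets $q'+\theta G(q')$, then $q'\in q+13\theta G(q)$.*

(c) *Let $c,c'$ be contacts with sums $q$ and $q'\in q+\frac12G(q)$. Then, for each $i$,*

$$
p_i'-p_i\in2G(q),\qquad 0\le u_i(p_i')-u_i(p_i)-\lambda^{\mathrm T}(p_i'-p_i)\le\varepsilon .
$$

**Proof.** Choose a minimizing decomposition $q=\sum p_i$; in (c), use the one given by $c$. After translating the variables and subtracting the tangent affine functions, we may assume $p_i=0$, $u_i(0)=0$ and $u_i\ge\frac14|\pi\cdot|^2$. Then $0\le U\le u_i$, and $U\le2\varepsilon$ on $G:=G(0)$.

(a) This follows from $|\pi d|^2/(4(r+1))\le U(d)\le\frac12|d|^2$.

(b) We first show that $e\in\frac12G$ implies

$$
G\subset4G(e),\qquad G(e)\subset3G.\tag{2.3}
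$$

By convexity, $U(\pm e)\le\varepsilon$. If $d\in G$, then $e\pm d/2\in G$. The second difference of $U$ at $e$ with increment $d/2$ is therefore at most $4\varepsilon$, and convexity gives $d/4\in G(e)$.

If $d\in G(e)$, then $U(e+d)+U(e-d)\le4\varepsilon$. Since $\pm d/2=\frac12(e\pm d)+\frac12(-e)$, we get $U(d/2)+U(-d/2)\le3\varepsilon$. Hence $d/3\in G$, which proves (2.3).

Now take $e$ in the intersection in (b). Applying (2.3) with centres $q'$ and $q=0$ gives $G(q')\subset4G(e)\subset12G$. Thus $q'\in e+\theta G(q')\subset13\theta G$.

(c) We have $\sum_iu_i(p_i')=U(q')\le\varepsilon$, which gives the inequalities. It also gives $U(p_i')\le\varepsilon$ and $U(q'-p_i')\le\varepsilon$. Since $U(-q')\le\varepsilon$ and $-p_i'/2=\frac12(q'-p_i')+\frac12(-q')$, both $U(p_i'/2)$ and $U(-p_i'/2)$ are at most $\varepsilon$. So $p_i'\in2G$. □

For a contact $c$ with sum $q$, and $0<\theta\le\frac12$, let $Z(c,\theta)$ be the compact set of contacts with sum in $q+\theta G(q)$.

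We now rescale this set. John's ellipsoid theorem provides an automorphism $T_L$ of $L$ with

$$
T_L(B\cap L)\subset G(q)\cap L\subset\sqrt k\,T_L(B\cap L).
$$

Put $T(x,y):=(\sqrt\varepsilon\,x,T_Ly)$ and $\hat G:=T^{-1}G(q)$. Then

$$
\tfrac12B\subset\hat G\subset\alpha_2B,\qquad \alpha_2:=(1+\alpha_1)(1+\sqrt n).\tag{2.4}
$$

Indeed, $\hat G$ contains the unit balls of $L$ and $L^\perp$. Conversely, if $(x,y)\in\hat G$, then $|x|\le\alpha_1$ by Lemma 2.5(a). Hence $(0,y)\in(1+\alpha_1)\hat G$, and $|y|\le(1+\alpha_1)\sqrt k$.

Define the rescaled system by

$$
\hat u_i(p):=\varepsilon^{-1}\big(u_i(p_i+Tp)-u_i(p_i)-\lambda^{\mathrm T}Tp\big).
$$

Each $\hat u_i-\frac14|\pi\cdot|^2$ is convex. Contacts $c'$ of the original system correspond bijectively to contacts of $(\hat u_i)$, through

$$
\hat p_i=T^{-1}(p_i'-p_i),\qquad\hat\lambda=\varepsilon^{-1}T^{\mathrm T}(\lambda'-\lambda).
$$

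Let $\hat Z(c,\theta)$ be the image of $Z(c,\theta)$. On $\hat Z(c,\frac12)$ we have

$$
|\hat p_i|\le2\alpha_2,\qquad0\le\hat u_i(\hat p_i)\le1,\qquad|\hat\lambda|\le8.\tag{2.5}
$$

The first two bounds come from Lemma 2.5(c). For the third, the rescaled $U$ takes values in $[0,2]$ on $\hat G$, and $\hat G$ contains the ball of radius $\frac14$ about each point of $\frac12\hat G$. It follows from (2.5) that $I(\hat Z(c,\frac12))\le M$, with $M$ depending only on $n,m,r$.

Put $J:=|\det T_L|$, with $J=1$ if $k=0$. Passing back to the original system dilates positions by $\sqrt\varepsilon$ and translates them. It changes values by an affine map with Jacobian $(\varepsilon J)^r$. Therefore

$$
I(Z(c,\theta))=\varepsilon^{s/2}(\varepsilon J)^rI(\hat Z(c,\theta)).
$$

Moreover $\operatorname{vol}G(q)\ge\operatorname{vol}(\frac12B)\,\varepsilon^{m/2}J$, and $J$ is bounded for bounded $q$ and $\varepsilon\le1$. For such $q$ and $\varepsilon$ we conclude that

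$$
I(Z(c,\theta))\le K\,\varepsilon^{(s+2r-m)/2}\operatorname{vol}G(q)\;I(\hat Z(c,\theta)),\tag{2.6}
$$

where $K$ depends on the system and the bound on $q$, but not on $c$, $\varepsilon$ or $\theta$. From now on $\sigma:=1/26$.

**Lemma 2.6.** *Theorem 2.2 holds when $m<2r$, and in particular when $m=0$.*

**Proof.** The case $n=0$ is trivial. Otherwise let $Z$ be a compact set of contacts of a regular system, and let $\varepsilon\le1$. Choose a maximal family of contacts $c_j\in Z$, with sums $q_j$, for which the sets $q_j+\sigma G(q_j)$ are disjoint.

These sets lie in a fixed bounded region. The family is thus finite, and $\sum_j\operatorname{vol}G(q_j)$ is bounded independently of $\varepsilon$. By Lemma 2.5(b), the sets $Z(c_j,\frac12)$ cover $Z$. Now (2.6) gives $I(Z)=O(\varepsilon^{r-m/2})$, so $I(Z)=0$. □

### *The case $m\ge2r$*

Fix $m\ge2r$, so that the power of $\varepsilon$ in (2.6) disappears. We argue by induction on $k$. In the next three lemmas, if $k\ge1$, we assume Theorem 2.2 with $k-1$ in place of $k$.

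A contact of an admissible system is *flat* if $w=\sum_iw_i$ is not differentiable at $\lambda$.

**Lemma 2.7.** *The flat contacts of an admissible system form a negligible set.*

**Proof.** Let $c$ be flat. On the convex set $\partial w(\lambda)$, the map $\pi$ has the constant value $(r+1)\pi p_0$. Some coordinate $j>m$ must therefore vary on that set. In particular there are no flat contacts when $k=0$.

Choose $p\in\partial w(\lambda)$ so that the $j$th coordinate of $p_0+p$ is a rational number $\rho$. Then $(\lambda,p_0+p,\dots,p_r+p)$ is a contact of the system $\tilde u_i:=(w_i+w)^*$. By (2.1) it has the same value as $c$, and its position is $((r+2)\pi p_0,\pi\lambda)$.

It thus suffices, for fixed $j$ and $\rho$, to prove negligibility of the set $\tilde Z$ of contacts of $(\tilde u_i)$ whose point $p_0$ has $j$th coordinate $\rho$. This set is $\sigma$-compact. By Lemma 2.3, the values whose positions fail to be $\mathcal H^s$-null form a Borel set $V'\subset V$.

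Fix the $j$th coordinates $\tau_1,\dots,\tau_r$ of $t_1,\dots,t_r$, and put $\tau_0:=0$. Restrict $\tilde u_i$ to the hyperplane on which the $j$th coordinate is $\rho+\tau_i$. Deleting that coordinate turns each corresponding contact in $\tilde Z$ into a contact of the restricted system on $\mathbb R^{n-1}$. The position and the remaining coordinates of the value are unchanged. By induction, the corresponding section of $V'$ is null. Fubini's theorem completes the proof. □

**Lemma 2.8.** *Suppose that every point of an open set $\Omega$ is the sum of some contact of an admissible system. Then the contacts with sum in $\Omega$ form a negligible set.*

**Proof.** By Lemma 2.7 we need only consider a contact $c$ that is not flat, with $\nabla w(\lambda)\in\Omega$. Write $\lambda=(\xi,\eta)\in\mathbb R^m\times\mathbb R^k$. There is an open box $O_1\times O_2$ about $\lambda$ on which $\partial w\subset\Omega$.

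Let $\lambda'$ be a point of this box at which $w$ is differentiable. Then $q':=\nabla w(\lambda')$ is the sum of a contact $(\lambda'',p_0',\dots,p_r')$, and

$$
\sum_iw_i^*(p_i')=w^*(q')=\lambda'^{\mathrm T}q'-w(\lambda').
$$

Equality must hold in each Fenchel–Young inequality at $\lambda'$, so $p_i'=\nabla w_i(\lambda')$. Consequently $\pi\nabla(w_i-w_0)=0$ almost everywhere in the box. Being locally Lipschitz, $w_i-w_0$ is independent of its first $m$ variables there.

Pick a rational point $\xi_0\in O_1$. The function $(w_i-w_0)(\xi_0,\cdot)$ is differentiable at $\eta$, with gradient $t_i\in L$. Thus, if $y$ is a subgradient of $w_0(\xi_0,\cdot)$ at $\eta$, then $y+t_i$ is a subgradient of $w_i(\xi_0,\cdot)$ there. By (2.1), $v(c)$ is a contact value of the system on $\mathbb R^k$ with conjugates $w_i(\xi_0,\cdot)$, taken with $m=0$. By Lemma 2.6, these values form a null set for each of the countably many $\xi_0$. □

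For a regular system, let $Q$ be the set of sums of all contacts. It is closed, because $\lambda=\nabla U(q)$ depends continuously on $q$. Put $\sigma':=\sigma/(4\alpha_2)$.

**Lemma 2.9.** *For every $\kappa>0$ there is $\delta>0$ with the following property. For any regular system, any $\varepsilon>0$ and any contact $c$ with sum $q$, the inequality*

$$
\operatorname{vol}\big((q+\sigma G(q))\setminus Q\big)\le\delta\operatorname{vol}G(q)\tag{2.7}
$$

*implies $I(\hat Z(c,\sigma'))\le\kappa$.*

**Proof.** Otherwise there is a sequence of rescaled systems $(\hat u_i^l)$ arising from (2.7) with $\delta_l\to0$, whose sets $\hat Z^l:=\hat Z(c_l,\sigma')$ satisfy $I(\hat Z^l)>\kappa$. Define

$$
w_i^l:=\big(\hat u_i^l+\delta(\cdot\,|\,2\alpha_2B)\big)^* .
$$

These functions are $2\alpha_2$-Lipschitz, vanish at $0$, and satisfy (2.2). Along a subsequence they converge locally uniformly to functions $w_i^\infty$. The limits satisfy (2.2), so they define an admissible system.

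By (2.5), every contact in $\hat Z(c_l,\frac12)$ is also a contact of the system with conjugates $w_i^l$, with the same value, and these contacts are uniformly bounded. Any limit of such contacts is a contact of the limit system, and by (2.1) the values converge too.

Let $\Omega$ be the open ball of radius $\sigma/2$ about $0$. By (2.4) and (2.7), the part of $\Omega$ not covered by sums of contacts in $\hat Z(c_l,\frac12)$ has volume tending to zero. Each point of $\Omega$ is therefore a limit of such sums, and hence is the sum of a contact of the limit system.

Let $Z^\infty$ be the compact set of contacts of the limit system with $|\lambda|\le8$ and $|q|\le\sigma/4$. Lemma 2.8 gives $I(Z^\infty)=0$. Since $\sigma'\hat G\subset\frac\sigma4B$, all limits of contacts from $\hat Z^l$ belong to $Z^\infty$. By Lemma 2.3, $I(\hat Z^l)\to0$, a contradiction. □

**Proof of Theorem 2.2.** It remains to complete the induction step for $m\ge2r$. Let $Z$ be a compact set of contacts of a regular system, and let $Q_0\subset Q$ be its compact set of sums. Choose a ball $\Delta$ containing $q+G(q)$ for all $q\in Q_0$ and $\varepsilon\le1$.

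Given $\kappa>0$, take $\delta$ from Lemma 2.9. Then choose $\eta>0$ so that

$$
\operatorname{vol}\big((Q_0+\eta B)\setminus Q\big)\le\kappa\delta.\tag{2.8}
$$

The contacts in $Z$ with $\operatorname{diam}\partial w(\lambda)\ge\eta$ form a compact set of flat contacts. By Lemmas 2.7 and 2.3, this set has a relatively open neighbourhood $W\subset Z$ with $I(\operatorname{cl}W)\le\kappa$.

For small $\varepsilon$, we have $G(q)\subset\eta B$ for all sums $q$ of contacts in $Z\setminus W$. If not, compactness would give a contact in $Z\setminus W$ and a vector $d$ with $|d|=\eta$ and $U(q+d)+U(q-d)=2U(q)$. This forces $q\pm d\in\partial w(\lambda)$, contrary to the choice of $W$. Fix such an $\varepsilon\le1$, and divide $Z\setminus W$ into two classes.

Among the contacts for which (2.7) fails, choose a maximal family $c_j$ with the sets $q_j+\sigma G(q_j)$ disjoint. The family is finite, and the sets $Z(c_j,\frac12)$ cover this class by Lemma 2.5(b). Disjointness and (2.8) give $\sum_j\operatorname{vol}G(q_j)\le\kappa$. By (2.6),

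$$
\sum_jI(Z(c_j,\tfrac12))\le KM\kappa .
$$

Among the contacts satisfying (2.7), choose a maximal family $c_j$ with the sets $q_j+(\sigma'/13)G(q_j)$ disjoint. This family is also finite, and the sets $Z(c_j,\sigma')$ cover the class. By (2.6) and Lemma 2.9,

$$
\sum_jI(Z(c_j,\sigma'))\le K\kappa\,(13/\sigma')^n\operatorname{vol}\Delta .
$$

Altogether $I(Z)\le\kappa\big(1+KM+K(13/\sigma')^n\operatorname{vol}\Delta\big)$. The factor in parentheses does not depend on $\kappa$, so $I(Z)=0$. Lemma 2.4 extends the result to all systems. □

## 3. Generic data

We now adopt the hypotheses of the Main Theorem. Put $k:=n-m$, and write $a=(a_0,a_{m+1},\dots,a_n)\in Y^{k+1}$ for the variable data.

**Lemma 3.1.** *Let $N\subset Y^{k+1}$. Suppose that for every dense subspace $H\subset Y$ we can write $N$ as a countable union of closed sets $N_l$, each meeting every translate of some finite-dimensional subspace $W_l\subset H^{k+1}$ in a Lebesgue null set. Then $N$ is thin.*

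**Proof.** No $N_l$ has an interior point, so $N$ is an $F_\sigma$ set of the first category.

Let $\gamma$ be a Gaussian measure with full support. Its Cameron–Martin space $H$ is dense, and translation by an element of $H$ preserves the null sets of $\gamma$ (Bogachev, 1998, Theorems 2.4.5 and 3.6.1). Use the decomposition associated with this $H$. For any translate $N_l'$ of $N_l$, Fubini's theorem gives

$$
\int_{W_l}\gamma^{k+1}(N_l'-e)\,de=0 .
$$

Some translate of $N_l'$ by an element of $H^{k+1}$ is therefore null, and so $N_l'$ is null. □

**Proof of the Main Theorem, part (i).** The function $g:=h^*$ is convex and lower semicontinuous on $Y$. We may assume it is proper, since otherwise no $b$ is qualified. For $\lambda\in P^+$, let $\bar S(a,b,\lambda)$ be the convex set of $x\in Y^*$ satisfying

$$
x\in\partial g(a_0+A^{\mathrm T}\lambda),\qquad Ax-b\in P,\qquad\lambda^{\mathrm T}(Ax-b)=0.\tag{3.1}
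$$

Suppose that $b$ is qualified, $\lambda$ is dual optimal and $x\in S(b)$. Equality of the two values reads

$$
\big[h(x)+g(a_0+A^{\mathrm T}\lambda)-\langle x,a_0+A^{\mathrm T}\lambda\rangle\big]+\lambda^{\mathrm T}(Ax-b)=0 .
$$

Both terms are nonnegative, so both vanish and (3.1) holds. Thus $S(b)\subset\bar S(a,b,\lambda)$.

Fix $r\ge1$ and put $s:=\max\{m-2r,0\}$. Let $\bar E_r(a)$ be the set of $b$ with $\dim\bar S(a,b,\lambda)\ge r$ for some $\lambda\in P^+$. It contains $E_r$. We shall prove that

$$
N_r:=\{a\mid\mathcal H^s(\pi\bar E_r(a))>0\}
$$

is thin.

*Step 1: decomposition into closed sets.* Let $H$ be a dense subspace of $Y$, and $H_0$ a countable dense subset of $H$. Take $z=(z_1,\dots,z_r)\in H_0^r$ linearly independent and $R\in\mathbb N$. Let $F_{z,R}(a)$ be the set of $b\in RB$ for which there are $\lambda\in P^+\cap RB$ and $x_0,\dots,x_r\in\bar S(a,b,\lambda)$ with

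$$
\|x_i\|\le R,\qquad\big|\det(\langle x_i-x_0,z_j\rangle)_{i,j=1}^r\big|\ge1/R .
$$

These sets increase with $R$, and their union over $z$ and $R$ is $\bar E_r(a)$.

Bounded sequences in $Y^*$ have weak* convergent subsequences. Conditions (3.1) are preserved under bounded weak* convergence of $x$ and norm convergence of $(a,b,\lambda)$, because $g$ is lower semicontinuous. So $F_{z,R}$ has closed graph. By Lemma 2.3,

$$
N_{z,R}:=\{a\mid\mathcal H^s_\infty(\pi F_{z,R}(a))\ge1/R\}
$$

is closed, and $N_r$ is the union of these countably many sets.

*Step 2: finite-dimensional slices.* Fix $a$, $z$ and $R$, and define $\Psi x:=(\langle x,z_j\rangle)_{j=1}^r$. The translate of $(\operatorname{span}z)^{k+1}$ through $a$ consists of the data

$$
a_0+\Psi^{\mathrm T}\tau,\qquad A+\Theta\Psi,
$$

where $\tau\in\mathbb R^r$ and $\Theta$ is an $n\times r$ matrix with columns in $L=\ker\pi$. Denote these data by $a(\tau,\Theta)$.

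For $\zeta_0\in\mathbb Q^r$ and rational $\rho>0$, put $\zeta_i:=\zeta_0+\rho e_i$ for $1\le i\le r$. Define convex functions

$$
u_i(p):=\inf\{g^*(x)-\langle x,a_0\rangle\mid x\in Y^*,\ Ax\in p+P,\ \Psi x=\zeta_i\},\qquad 0\le i\le r.\tag{3.2}
$$

There are countably many such families, and none depends on $(\tau,\Theta)$.

Let $b\in F_{z,R}(a(\tau,\Theta))$, with associated multiplier $\lambda$, and put $\bar S:=\bar S(a(\tau,\Theta),b,\lambda)$. The convex set $\Psi\bar S$ has interior points, so it contains $\zeta_0,\dots,\zeta_r$ for some choice of $\zeta_0$ and $\rho$.

Let $\beta$ be the dual objective value at $\lambda$ for the perturbed data. The Fenchel–Young inequality gives

$$
g^*(x)-\langle x,a_0\rangle\ge\beta+\tau^{\mathrm T}\Psi x+\lambda^{\mathrm T}(Ax+\Theta\Psi x-b)\qquad(x\in Y^*).
$$

On $\bar S$, equality holds and the last term vanishes. Put $p_i:=b-\Theta\zeta_i$. Since $\lambda\in P^+$, it follows that

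$$
u_i(p)\ge\beta+\tau^{\mathrm T}\zeta_i+\lambda^{\mathrm T}(p-p_i)\qquad(p\in\mathbb R^n).
$$

Equality holds at $p=p_i$, as we see by using a point of $\bar S$ with $\Psi x=\zeta_i$. Hence the $u_i$ are proper, and $(\lambda,p_0,\dots,p_r)$ is a contact. Its position is $(\pi b,\pi\lambda)$, and its value is

$$
\rho\,(-\Theta e_i,\ \tau_i)_{i=1}^r .
$$

The map from $(\tau,\Theta)$ to this value is a linear isomorphism onto $V$. Apply Theorem 2.2 to each proper family (3.2), and project positions onto their first component. We find that $\mathcal H^s(\pi F_{z,R}(a(\tau,\Theta)))=0$ for almost every $(\tau,\Theta)$. By Lemma 3.1, $N_r$ is thin, and so is $\bigcup_rN_r$.

Outside this union, $\mathcal H^s(\pi E_r)=0$ for all $r$. For $2r\ge m$ this says that $E_r$ is empty. For $2r<m$, the product of an $\mathcal H^{m-2r}$-null set with $\mathbb R^k$ is $\mathcal H^{n-2r}$-null. Indeed, a set of small diameter $d$ times a unit cube is covered by $O(d^{-k})$ sets of diameter $O(d)$. □

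**Proof of the Main Theorem, part (ii).** Consider the convex sets

$$
K_A:=\operatorname{dom}g-A^{\mathrm T}P^+,\qquad O_A:=\operatorname{int}\operatorname{dom}g-A^{\mathrm T}P^+ .
$$

The set $O_A$ is nonempty and open, and $O_A\subset K_A\subset\operatorname{cl}O_A$. If some $b$ is qualified, then $a_0\in K_A$ by dual attainment. In view of Proposition 1.1(b), it suffices to show that

$$
N':=\{a\mid a_0\in K_A\setminus O_A\}
$$

is thin, and to add it to the exceptional set.

The condition $a_0\in K_A$ defines an $F_\sigma$ set of data, since for each $R$ the existence of $\lambda\in P^+\cap RB$ with $g(a_0+A^{\mathrm T}\lambda)\le R$ is a closed condition. The condition $a_0\in O_A$ defines an open set. So $N'$ is $F_\sigma$.

With $H_0$ as before and $0\ne z\in H_0$, let $N_z'$ consist of those $a\in N'$ for which the line $a_0+\mathbb Rz$ meets $O_A$. These sets are $F_\sigma$ and cover $N'$. A line meeting an open convex set meets its boundary in at most two points. Thus $N_z'$ contains at most two points of each line in the direction $(z,0,\dots,0)$, and Lemma 3.1 applies. □

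## 4. Optimality and examples

### *The exponents cannot be lowered*

The following construction uses a digit map of a standard kind, descended from the example of Whitney (1935).

**Theorem 4.1.** *Let $r\ge1$, $2r<m\le n$ and $0\le\beta<m-2r$. There are $f$, $C$ and $a_1,\dots,a_m$ on $X=Y=\mathbb R^{n+r}$, with $P=\{0\}$, $h$ closed and $h^*$ finite, having the following property. For every $a_0$, and all $(a_{m+1},\dots,a_n)$ in an open set of full measure,*

$$
\dim_{\mathrm H}\pi E_r\ge\beta,\qquad\dim_{\mathrm H}E_r\ge\beta+n-m .
$$

*In particular $E_r$ is nonempty.*

**Proof.** Let $l$ be a multiple of $4^r$, and put $\nu:=l^{m-2r}/4^r$. Choose $l$ so large that $\log\nu/\log(2l)>\beta$. Counting shows that there is a surjection

$$
\vartheta:\{0,2,\dots,2l-2\}^m\to\{0,1,\dots,4l^2-1\}^r
$$

whose fibres all have $\nu$ elements. For $j\in\mathbb Z^m$ and any sequence $(d_i)$ in the domain of $\vartheta$, set

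$$
x=2j+\sum_{i\ge1}d_i(2l)^{-i},\qquad\psi(x):=(j_1,\dots,j_r)+\sum_{i\ge1}\vartheta(d_i)(2l)^{-2i}.
$$

Let $\Sigma\subset\mathbb R^m$ be the set of these points $x$.

If $j\ne j'$, then $|x-x'|\ge\|j-j'\|_\infty\ge1$ and $\|\psi(x)-\psi(x')\|_\infty\le\|j-j'\|_\infty+1$. If $j=j'$ and the digits first differ in place $i$, then $|x-x'|\ge(2l)^{-i}$ and $\|\psi(x)-\psi(x')\|_\infty\le(2l)^{2-2i}$. So $\psi$ is well defined, and

$$
\|\psi(x)-\psi(x')\|_\infty\le4l^2|x-x'|^2\qquad(x,x'\in\Sigma).\tag{4.1}
$$

Given $\tau\in\mathbb R^r$, expand it in base $4l^2$. There are then $\nu$ choices for each digit of a point of $\psi^{-1}(\tau)$. Choosing them independently and uniformly gives a probability measure on $\psi^{-1}(\tau)$ that assigns mass at most $\nu^{-i}$ to any set of diameter less than $(2l)^{-i}$. Hence $\dim_{\mathrm H}\psi^{-1}(\tau)\ge\beta$ for every $\tau$.

On $\mathbb R^m\times\mathbb R^r\times\mathbb R^{n-m}$ define

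$$
f(p,t,y):=\sup_{x\in\Sigma}\{4l^2(2x^{\mathrm T}p-|x|^2)+t^{\mathrm T}\psi(x)\},\qquad C:=\{(p,t,y)\mid\|t\|_1\le1,\ |y|\le1\}.
$$

Since $\psi$ grows at most linearly, $f$ is finite and convex. Since $\Sigma\supset2\mathbb Z^m$, $f$ grows quadratically on $C$, so $h^*$ is finite. By (4.1),

$$
f(x,t,y)=4l^2|x|^2+t^{\mathrm T}\psi(x)\qquad(x\in\Sigma,\ \|t\|_1\le1).\tag{4.2}
$$

Let $a_1,\dots,a_m$ be the coordinates of $p$. Suppose that the remaining $n-m$ functionals are linearly independent on the $y$-space, which is an open condition of full measure. Then $\ker A=\{(0,t,\Theta t)\mid t\in\mathbb R^r\}$ for some matrix $\Theta$. On this kernel $a_0$ has the form $t\mapsto\tau^{\mathrm T}t$.

Take $x\in\psi^{-1}(\tau)$ and $|y|<1$, and put $b:=A(x,0,y)$. The point $(x,0,y)$ is interior to $C$, so (CQ) holds and the feasible set has dimension $r$. By (4.2), the objective is constant on the feasible set. Hence $b\in E_r$.

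Finally, $\pi b=x$, and $(x,y)\mapsto b$ is a linear isomorphism. This gives both estimates. □

**Example 4.2.** Separability cannot simply be omitted. Let $T$ be uncountable, $Y=\ell^1(T)$, $X=\ell^\infty(T)$ and $f=0$, and let $C$ be the unit ball. Any $a_0,\dots,a_n$ vanish outside a common countable set. Hence $b=0$ is qualified and $S(0)$ is infinite-dimensional, for all data.

### *Semi-infinite linear programming*

Let $T$ be a compact metric space, $Y=C(T)$ and $X=M(T)$. Take $f=0$, and let $C$ be the cone of nonnegative measures. Then (CM) is a problem of the type (SILP) in Borwein and Lewis (1992b, Section 6).

Here $h^*$ is the indicator function of the nonpositive functions. Its only Gateaux derivative is $0$, so the differentiability criterion never recovers a nonzero solution. Its domain does have interior, however, and both parts of the Main Theorem apply.

**Corollary 4.3.** *Fix $a_1,\dots,a_n\in C(T)$ and $P$. For all $a_0$ outside a thin set, the following holds for every $b$ that has finite value and admits a feasible measure of full support. The optimal measures form a nonempty weak\* compact set with support function $D$. This set is a single point if $n\le2$. If $n\ge3$, it has dimension less than $n/2$, and is a single point except on a set of $b$ of $\mathcal H^{n-2}$-measure zero.*

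**Proof.** If $x\ge0$ has full support, the only nonpositive continuous function with zero integral against $x$ is $0$. By separation, $\operatorname{cone}(C-x)$ is weak* dense, so $x\in\operatorname{qri}C$. Apply the Main Theorem with $m=n$. □

### *Upper bound constraints*

Let $(T,\mu)$ be a $\sigma$-finite measure space with $Y=L^1(T,\mu)$ separable. Take $X=L^\infty(T,\mu)$, $f=0$ and $C=[0,e]$, where $0\le e\in X$. This is the problem (ULP$_1$) of Borwein and Lewis (1992b, Section 8). Their recovery result assumes condition (8.7) of that paper, which requires $a_0+A^{\mathrm T}\bar\lambda$ to be nonzero almost everywhere on $\{e>0\}$.

In this model $h$ is closed and $h^*(y)=\langle e,y^+\rangle$ is finite, so again both parts of the Main Theorem apply. For data outside a thin set, the reduced derivative therefore recovers the solution set at every qualified right-hand side, with the dimension bounds of part (i), whether or not (8.7) holds.
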